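# PRIOR KNOWLEDGE THAT IDENTIFIES A CAUSAL DIAGRAM: A DICHOTOMY FOR THE COST OF RECOVERY

Claude

*Autonomous unpublished manuscript*

Prior knowledge may single out one causal diagram among those having the observed conditional independencies. This paper asks whether that diagram can then be found efficiently. We assume an acyclic diagram on $n$ variables, no hidden variables, faithfulness, correct knowledge and error-free independence tests, but no sparsity. The knowledge may assert or deny an arrow, assert or deny that one variable is a possibly indirect cause of another, or declare a set of variables exogenous. We classify all combinations of these five kinds. If assertions of causes are not combined with denials of arrows or of causes, every uniquely determined diagram can be recovered in polynomial time. If they are combined with either kind of denial, $2^{\Omega(n)}$ tests are necessary in the worst case, although the diagram is uniquely determined and can be checked with $n^3$ tests. In the latter case, unless NP = RP, no polynomial-time method exists even when the variables are Gaussian vectors whose joint covariance matrix is given exactly.

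*Key words and phrases:* ancestral knowledge, conditional independence test, covered arrow, exogenous variable, faithfulness, maximally oriented pattern.

## 1. Introduction

Conditional independencies determine a causal diagram only up to observational equivalence (Verma and Pearl (1991)), and prior knowledge is used to choose among the equivalent diagrams. Meek (1995) gave complete orientation rules for knowledge about arrows. Kuroki, Kikuchi and Miyakawa (2001) asked how prior knowledge affects recovery algorithms and how much of it is enough. They studied which arrows remain unidentified, and gave a condition under which recognizing the exogenous variables leaves a single diagram. Fang *et al.* (2022) treated statements that one variable is, or is not, a possibly indirect cause of another, and computed their consequences in polynomial time.

These results start from a pattern that has already been recovered, and that first step is the expensive one. When a complete ordering is known, one test for each pair suffices (Wermuth and Lauritzen (1983)). Without knowledge, the algorithm of Mokhtarian *et al.* (2021) is exponential in the largest number of parents. That of Franquesa Monés *et al.* (2026) uses $n^{O(c)}$ tests, where $c$ is the size of the largest undirected clique in the maximally oriented pattern, and they proved that $2^c-c-1$ tests are necessary. Schubert *et al.* (2026) brought knowledge about direct causal relations into the search itself.

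The bounds in terms of $c$ suggest that the cost of recovery comes from the unidentified arrows. Knowledge that leaves no arrow unidentified should then make recovery easy. For knowledge about causes there is an obstacle, because such statements refer to paths in a graph that is not yet known.

We determine exactly which of the kinds of knowledge listed above, alone or combined, have this effect. Assertions of causes have it, even together with exogenous variables or temporal tiers. Denials have it too, through a different algorithm. Their combination does not, and for Gaussian vectors the difficulty is not confined to methods based on tests. Earlier hardness theorems concern distributions that need not be faithful to a diagram on the observed variables (Chickering *et al.* (2004)), or orientation in the presence of hidden variables (Wang and Zhou (2026)). In our instances the distribution is faithful to a diagram on the observed variables, and the answer is unique.

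Section 2 fixes the terminology, and section 3 collects known facts. Section 4 states the classification and proves it through a test for uniqueness, two recovery algorithms and a family of hard instances.

## 2. Preliminaries

### 2.1. Graph terminology

A diagram is a directed acyclic graph on a set $V$ of $n\ge2$ vertices. We write $pa(v)$ for the parents of $v$ and $fa(v)=pa(v)\cup\{v\}$ for its family. The descendants $de(v)$ include $v$, and the ancestors $an(S)$ include $S$. A subscript names the diagram when necessary. We call $x$ a *cause* of $y$ if $y\in de(x)\setminus\{x\}$. Words such as "earlier" and "last" refer to a topological order.

A set $U$ is *ancestral* if $an(U)=U$. A *sink* of $U$ is a vertex of $U$ with no child in $U$. For ancestral $U$, the *moral graph* $M(U)$ joins two vertices whenever both lie in the family of some vertex of $U$. A *v-structure* is $a\to c\leftarrow b$ with $a,b$ nonadjacent. An arrow $x\to y$ is *covered* if $pa(y)=fa(x)$.

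### 2.2. Causal diagram and prior knowledge

The distribution is assumed faithful to an unknown diagram $G$: its conditional independencies are exactly the d-separations of $G$. We write $a\perp b\mid S$ for independence given $S\setminus\{a,b\}$. A *test* tells without error whether such a relation holds. Two diagrams are *equivalent* if they have the same d-separations.

Prior knowledge is a list $K$ of statements that are true of $G$, of the following kinds.

- (K1) $x\to y$ is an arrow.
- (K2) $x\to y$ is not an arrow.
- (K3) $x$ is a cause of $y$.
- (K4) $x$ is not a cause of $y$.
- (K5) The set $A$ is exogenous, that is, no arrow enters $A$ from outside.

Here $x\ne y$, and (K2)–(K4) do not presuppose that $x$ and $y$ are adjacent. Kind (K5) covers exogenous variables and temporal tiers. It can be rewritten in terms of (K2).

A diagram is *admissible* if it is equivalent to $G$ and satisfies $K$. We say that $K$ *identifies* $G$ if no other diagram is admissible. The graph $Result(G)$ has the adjacencies of $G$, with an arrow where all admissible diagrams agree and a line elsewhere. Let $w$ be the largest size of a set of vertices pairwise joined by lines in $Result(G)$. Thus $K$ identifies $G$ exactly when $w=1$.

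## 3. Known facts on recovering causal structure

PROPOSITION 1. (Verma and Pearl (1991), Chickering (1995), Spirtes *et al.* (2000))

*(1) Two diagrams are equivalent if and only if they have the same adjacencies and v-structures. Reversing a covered arrow gives an equivalent diagram.*

*(2) If $a\perp b\mid S$, a common neighbour $c$ of $a$ and $b$ forms a v-structure $a\to c\leftarrow b$ if and only if $c\notin S$.*

*(3) Every diagram has a faithful linear Gaussian model with rational parameters.* □

Rational parameters are available in (3) because the unfaithful parameters lie in a proper algebraic subset.

PROPOSITION 2. (Lauritzen *et al.* (1990))

*(1) If every variable is independent of its other nondescendants given its parents in a diagram, then all d-separations of that diagram are conditional independencies.*

*(2) A set $S$ not containing $a,b$ d-separates them if and only if it separates them in $M(an(S\cup\{a,b\}))$.* □

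Separation in the moral graph of a larger ancestral set is therefore sufficient. For ancestral $U$, the edges of $M(U)$ are the pairs that are dependent given $U$. We also use two standard consequences.

(3.1) If $a,b\in fa(t)$ and $t\in S\cup\{a,b\}$, then $a\not\perp b\mid S$.

(3.2) If $a\notin fa(b)$, $pa(b)\subseteq S$, and $S\cup\{a\}$ contains no descendant of $b$ other than $b$, then $a\perp b\mid S$.

PROPOSITION 3. (cf. Tian *et al.* (1998), Claassen and Heskes (2011)) *Let $a\perp b\mid S$ with $a,b\notin S$.*

*(1) If deleting any one element of $S$ destroys the independence, then $S\subseteq an(\{a,b\})$.*

*(2) Let $U\supseteq S\cup\{a,b\}$ be ancestral. If adding any one element of $U\setminus(S\cup\{a,b\})$ destroys the independence, then $S\cup\{a,b\}$ is ancestral.* □

Indeed, by Proposition 2(2), the last element of $S\setminus an(\{a,b\})$ can always be deleted, and an ancestor of $S\cup\{a,b\}$ can always be added.

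## 4. Recovery of causal structure identified by prior knowledge

### 4.1. The classification

THEOREM 1. *Fix a set $\mathcal L$ of the kinds (K1)–(K5), and allow only statements of these kinds.*

*(i) Suppose that $\mathcal L$ omits (K3), or omits both (K2) and (K4). Then a polynomial-time algorithm using $O(n^6)$ tests returns $G$ whenever $K$ identifies $G$, and otherwise reports that it does not.*

*(ii) For every other $\mathcal L$, recovering an identified diagram with probability at least $1/2$ requires $2^{\Omega(n)}$ tests in the worst case. Moreover, unless NP = RP, it cannot be done in randomized polynomial time from $K$ and the exact covariance matrix of jointly Gaussian vector variables.* □

There are fewer than $n^22^n$ distinct tests, so the worst-case number in (ii) is $2^{\Theta(n)}$. Theorem 1 will follow from Theorems 2–6.

### 4.2. A graphical condition for uniqueness

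Call a diagram *locked* if it satisfies $K$ and the reversal of any one of its covered arrows violates $K$. This can be checked in polynomial time without data.

THEOREM 2. *Let $K$ be of any of the five kinds, let $G$ satisfy $K$, and let $H$ be locked. If $G$ and $H$ agree on the at most $n^3$ relations $a\perp b\mid fa_H(v)$, then $G=H$.* □

Without prior knowledge, checking a proposed equivalence class can take exponentially many tests (Zhang *et al.* (2024)).

The proof needs two lemmas. A *block* is a sequence $D=(z_1,\dots,z_j)$, $j\ge1$, with $pa(z_{i+1})=fa(z_i)$ for $i<j$. Its *span* is $fa(z_j)$. To *reorder* $D$ is to direct the arrows inside $D$ according to another linear order, keeping all other arrows. For $z\in D$, let $R(z)$ consist of $z$ and the vertices reached from $z$ by directed paths having no other vertex in $D$. Reordering does not change $R(z)$.

LEMMA 1. *Reordering a block $D$ gives an equivalent diagram. In it, $de(x)$ is unchanged for $x\notin D$. For $z\in D$, $de(z)$ is the union of the sets $R(z')$ with $z'\in D$ at or after $z$.* □

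PROOF OF LEMMA 1. Exchanging two consecutive members reverses a covered arrow and leaves a block, which proves equivalence. For $z\in D$, split a directed path from $z$ at its last vertex in $D$. A directed path from $x\notin D$ can enter $D$ only from a common parent of all members of $D$. It can therefore be shortened to use no arrow inside $D$. *Q.E.D.*

LEMMA 2. *In any diagram, let $U$ be ancestral, let $t\in U$, and let $C$ consist of $t$ and its neighbours in $M(U)$. At least one of the following holds.*

*(a) There are a set $D\subseteq C\setminus\{t\}$, empty or a block with span $C$, and vertices $a,b\in C\setminus D$ with $a\perp b\mid C\setminus D$.*

*(b) The vertex $t$, followed by its children in $U$ in topological order, is a block with span $C$.* □

PROOF OF LEMMA 2. Let $c_0=t$, and let $c_1,\dots,c_r$ be its children in $U$ in topological order. Put $C_i=C\setminus\{c_{i+1},\dots,c_r\}$. Then $fa(c_l)\subseteq C_i$ for $l\le i$. If $fa(c_i)=C_i$ for all $i$, then (b) holds.

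Otherwise take the largest $i$ with $fa(c_i)\ne C_i$, and put $D=\{c_{i+1},\dots,c_r\}$. This set is empty or a block with span $C$. Its members are children of all vertices of $C_i$, so none lies in $an(C_i)$. Let $b$ be the last vertex of $C_i$.

If $b=c_i$, take $a\in C_i\setminus fa(b)$ and apply (3.2). If $b$ is later than $c_i$, take $a=t$. The neighbours of $t$ in $M(an(C_i))$ lie in $\bigcup_{l\le i}fa(c_l)\subseteq C_i\setminus\{b\}$, and so $t\perp b\mid C_i$. *Q.E.D.*

PROOF OF THEOREM 2. The relations with $b=v$ show that $pa_H(v)$ d-separates $v$ in $G$ from each of its other $H$-nondescendants, and hence from all of them together. By Proposition 2(1), every d-separation of $H$ holds in $G$.

Let $U$ be a minimal set that is ancestral in both diagrams and outside which their parent sets agree. Suppose that $U\ne\emptyset$. Take a sink $b$ of $U$ in $G$, and put $C=fa_G(b)$.

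Let $v$ be the last vertex of $C$ in $H$. A vertex of $C\setminus fa_H(v)$ would be separated from $v$ by the other predecessors of $v$ in $H$, contrary to (3.1) in $G$. Thus $C\subseteq fa_H(v)\subseteq U$.

For $a\in U\setminus C$, (3.2) gives $a\perp b\mid fa_H(v)$ in $G$, and so in $H$. No such $a$ is adjacent to $b$ in $H$. Hence the $H$-children of $b$ in $U$ lie in $C$, and by (3.1) so do their parents. Conversely, every $G$-parent of $b$ is dependent on $b$ given $U$. So $C$ consists exactly of $b$ and its neighbours in $M_H(U)$.

Apply Lemma 2 to $H$ with $t=b$. Case (a) contradicts (3.1) in $G$, so (b) holds. If $b$ has no $H$-child in $U$, then $U\setminus\{b\}$ contradicts minimality. Otherwise let $z$ be its first child in $U$, and reverse the covered arrow $b\to z$ to obtain $H'$.

Since $z\to b$ is an arrow of $G$, the diagram $H'$ satisfies the statements of kinds (K1), (K2) and (K5). Since the parent sets agree outside $U$, we have $R(b)=de_G(b)$. By Lemma 1, only the descendant sets of $b$ and $z$ change, and
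$$de_G(b)\subseteq de_{H'}(b)\subseteq de_H(b),\qquad de_H(z)\subseteq de_{H'}(z)\subseteq de_H(z)\cup de_G(z).$$
Thus $H'$ also satisfies the statements of kinds (K3) and (K4), although $H$ is locked. This contradiction shows that $U=\emptyset$. *Q.E.D.*

Applying Theorem 2 to two equivalent diagrams gives the "if" part of the next statement. Proposition 1(1) gives the converse.

COROLLARY 1. *$K$ identifies $G$ if and only if $G$ is locked.* □

For knowledge about arrows, this corollary follows from Chickering (1995). Choo *et al.* (2022) proved its counterpart for interventions.

### 4.3. Knowledge without assertions of causes

THEOREM 3. *Suppose that $K$ has no statement of kind (K3). Given an integer $k\ge w$, an admissible diagram can be found with $O(n^{k+4})$ tests, in time $n^k$ times a polynomial in the input size.* □

We remove sinks one at a time, as do Mokhtarian *et al.* (2021). They examine all subsets of a neighbourhood to recognize a removable vertex. Here the knowledge supplies a short list of subsets.

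Rewrite (K5) in terms of (K2). For $C\subseteq V$ and distinct $z,x\in C$, write $z\Rightarrow x$ if $K$ contains one of the following:

- "$z\to x$ is an arrow" or "$x\to z$ is not an arrow";
- "$x$ is not a cause of $y$", where either $y=z$, or $y\notin C$ and $y\not\perp z\mid C$.

This relation is computed with at most $n^2$ tests. A *candidate* in $C$ is the closure under $\Rightarrow$ of a set of at most $k$ vertices of $C$. There are at most $n^k+1$ candidates, including the empty set.

LEMMA 3. *Let $D$ be a block with span $C$ in an admissible diagram.*

*(1) If $z\in D$ and $z\Rightarrow x$, then $x$ is a later member of $D$.*

*(2) Every reordering of $D$ in which $z$ precedes $x$ whenever $z\Rightarrow x$ is admissible.*

*(3) $D$ is a candidate in $C$.* □

PROOF OF LEMMA 3. We first show that, for $z\in D$ and $y\notin C$,
$$y\not\perp z\mid C\iff y\in R(z).\tag{4.1}$$
Since $C\setminus D\subseteq pa(z)$, a path witnessing $y\in R(z)$ avoids $C\setminus\{z\}$ and is open.

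Conversely, take an open path from $z$ to $y$, and let $c$ be its second vertex. If $c\in C$, then $c$ is a collider, so $c\in D$. The next vertex is then a parent of $c$, lies in $C$, and blocks the path. Hence $c\notin C$, and $c$ is a child of $z$. By acyclicity, $c$ is not in $an(C)=D\cup an(C\setminus D)$. A first collider on the path would be a descendant of $c$ and so could not be open. The path is therefore directed and avoids $C\setminus\{z\}$. This proves (4.1).

(1) By (4.1), $z\Rightarrow x$ implies that $x$ is not a parent of $z$. All vertices of $C\setminus fa(z)$ are later members of $D$.

(2) The statements about arrows hold by the definition of $\Rightarrow$. Suppose that "$x$ is not a cause of $y$" becomes false. By Lemma 1, $x\in D$ and $y\in R(z)$ for some $z$ placed at or after $x$. Here $z\ne x$, because the statement held before. By (4.1), $z\Rightarrow x$, contrary to the choice of order.

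(3) By (1), $D$ is closed under $\Rightarrow$, and $\Rightarrow$ is acyclic on $D$. So $D$ is the closure of its members that have no $\Rightarrow$-predecessor in $D$. By (2), these can be placed first in any order. They are thus pairwise joined by lines in $Result(G)$, and there are at most $w$ of them. *Q.E.D.*

PROOF OF THEOREM 3. Start with $U=V$, and maintain the following property.

(4.2) In some admissible diagram, $U$ is ancestral and each vertex outside $U$ has its recorded parent set.

For $t\in U$, find the set $C$ of Lemma 2 by tests. Accept $t$ if both of these conditions hold:

- there is no $x\in C$ with $t\Rightarrow x$;
- for every candidate $D$ in $C$ with $t\notin D$, all pairs in $C\setminus D$ are dependent given $C\setminus D$.

Consider the diagram in (4.2). A sink $t$ of $U$ is by itself a block with span $C=fa(t)$, so it is accepted by Lemma 3(1) and (3.1).

Now let $t$ be any accepted vertex. Lemma 3(3) excludes case (a) of Lemma 2, so (b) holds. By Lemma 3(1) and (2), moving $t$ to the end of that block gives an admissible diagram. In it, $t$ is a sink of $U$ with parents $C\setminus\{t\}$. Record these parents and delete $t$ from $U$. This preserves (4.2).

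There are $n$ deletions. Each examines at most $n$ vertices, using $O(n^{k+2})$ tests per vertex. *Q.E.D.*

### 4.4. Assertions of causes and exogenous variables

THEOREM 4. *Suppose that $K$ has no statement of kind (K2) or (K4). Given an integer $k\ge w$, an admissible diagram can be found with $O(n^{k+5})$ tests, in time $n^k$ times a polynomial in the input size.* □

An assertion of a cause requires a member of a block to precede *some* member of a set, so the relation $\Rightarrow$ is no longer available. Instead we refine a chain of ancestral sets, a device also used by Shiragur *et al.* (2024) and Franquesa Monés *et al.* (2026).

Replace each statement of kind (K1) by the corresponding one of kind (K3). Equivalent diagrams share their adjacencies, so the admissible diagrams do not change.

We maintain a chain of ancestral sets of $G$, beginning with $\emptyset\subset V$. For consecutive members $A\subset U$, call $U\setminus A$ a *layer*. Whenever a set $X$ declared exogenous splits this layer, insert $A\cup(X\cap U)$. We may thus assume that no declared set splits a layer.

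A *false pair* of the layer is an edge $\{a,b\}$ of $M(U)$, with $b\notin A$, whose ends are nonadjacent in $G$. To *try* a set $S\subseteq U$ is to test $a\perp b\mid S$ for all edges $\{a,b\}$ of $M(U)$ with $b\notin A$. The following search succeeds if a tried set gives an independence.

**Step 1.** Try $A$. Then carry out Steps 2 and 3 for each $v\in U\setminus A$, with $N$ its set of neighbours in $M(U)$.

**Step 2.** For $y\in N$, put $Z(y)=\{y\}$. For $y\in V\setminus(N\cup\{v\})$ with $y\perp v\mid N$, delete elements from the conditioning set one at a time, keeping the independence, until no deletion is possible. Call the remaining set $Z(y)$. For other $y$, leave $Z(y)$ undefined. Try every $Z(y)$.

**Step 3.** For each union $E$ of at most $k+1$ of the sets $Z(y)$, start with $T=N$. Call $x\in T$ *held* if $K$ contains a statement "$x$ is a cause of $y$" with $Z(y)$ defined and $Z(y)\subseteq T\setminus\{x\}$. While $T\setminus(A\cup E)$ has a vertex that is not held, delete one such vertex from $T$. Finally try $A\cup T\cup\{v\}$.

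LEMMA 4. *If a layer has a false pair, the search succeeds.* □

PROOF OF LEMMA 4. Use a topological order of $G$ that lists $A$ first. Call $b\in U\setminus A$ *bad* if some neighbour $a$ of $b$ in $M(U)$ is neither a parent nor a descendant of $b$, and *good* otherwise. The later end of a false pair is bad. Let $b$ be the first bad vertex, and $a$ such a neighbour. If $pa(b)\subseteq A$, Step 1 succeeds by (3.2).

Otherwise let $v$ be the last parent of $b$, and put $P=pa(v)$. Since $v$ is good, $N\setminus P$ consists of descendants of $v$. The other parents of $b$ lie in $N$ and precede $v$, so they lie in $P$. By (3.2), $a\perp b\mid A\cup P\cup\{v\}$. Assume that Step 2 does not succeed for $v$. It suffices to find $E$ for which Step 3 ends with $T=P$.

We shall use the following fact.

(4.3) If $y\notin de(v)$, then $Z(y)$ is defined and $Z(y)\subseteq P$.

This is clear for $y\in N$. For $y\notin N$, the set $an(y)$ contains no child of $v$. So the neighbours of $v$ in $M(U\cup an(y))$ are still $N$, and $y\perp v\mid N$. Proposition 3(1) now gives $Z(y)\subseteq N\cap an(\{v,y\})\subseteq P$.

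*Choice of $E$.* Let $D=(z_1,\dots,z_j)$, with $z_j=v$, be a longest block inside $U\setminus A$ that ends at $v$. Then $P=pa(z_1)\cup(D\setminus\{v\})$. Let $E_0$ consist of those $z\in D\setminus\{v\}$ for which moving $z$ to the position just before $v$ gives an admissible diagram. Any two members of $E_0$ occur in both orders in admissible diagrams, so $|E_0|\le w$. If $pa(z_1)\subseteq A$, put $E=E_0$.

Otherwise let $u$ be the last parent of $z_1$. It is good, so $pa(z_1)\subseteq fa(u)$. Since $D$ is longest, there is $u'\in pa(u)\setminus pa(z_1)$. This vertex precedes $z_1$ and is not in $P$, so $u'\notin N$. Each $p\in pa(z_1)\setminus A$ is joined to $u'$ in $M(U)$, since both lie in $fa(u)$. The later of $p,u'$ is good, so the two are adjacent in $G$. As $p\to v$, every set separating $u'$ from $v$ contains $p$. Put $E=E_0\cup Z(u')$.

In both cases $E$ is examined in Step 3. It is contained in $P$ by (4.3), and it contains $E_0$ and $pa(z_1)\setminus A$.

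*No vertex of $P$ is deleted.* Suppose that $P\subseteq T$, and take $x\in P\setminus(A\cup E)$. Then $x\in D\setminus(E_0\cup\{v\})$, so moving $x$ to just before $v$ violates $K$. This move respects (K5), because $D$ lies in one layer. By Lemma 1, it shrinks no descendant set except that of $x$. Hence it violates a statement "$x$ is a cause of $y$", and Lemma 1 gives $y\notin R(x)\cup de(v)$.

By (4.3), $Z(y)\subseteq P$. If $y\in N$, then $Z(y)=\{y\}$ omits $x$. If $y\notin N$, consider the equivalent diagram obtained by moving $x$ to the very end of $D$. There $x$ is an ancestor of neither $v$ nor $y$, so $x\notin Z(y)$ by Proposition 3(1). Thus $x$ is held.

*Every vertex of $N\setminus P$ is deleted.* Otherwise let $x$ be the last descendant of $v$ in the final set $T$. It is not in $A\cup E$, so it is held by some statement "$x$ is a cause of $y$". A directed path from $x$ to $y$ meets $T$ only at $x$, and so avoids $Z(y)$. In particular $y\notin N$.

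The set $Z(y)$ separates $v$ from $y$ in $M(an(Z(y)\cup\{v,y\}))$, and this graph contains the path. So $Z(y)$ also separates $v$ from $x$. Step 2 would then have succeeded, contrary to assumption. *Q.E.D.*

PROOF OF THEOREM 4. Suppose that the search finds $a\perp b\mid S$, where we take $a,b\notin S$. Enlarge $S$ within $U$, one element at a time, as long as the independence can be kept. By Proposition 3(2), $A'=A\cup S\cup\{a,b\}$ is ancestral.

The vertices $a,b$ are joined in $M(U)$ but not in $G$, so they have a common child in $U$. This child is not in $S$, by (3.1). It is not in $A$, because $b\notin A$. Hence $A\subsetneq A'\subsetneq U$, and we insert $A'$ into the chain.

There are fewer than $n$ insertions, and one search of all layers takes $O(n^{k+4})$ tests. When no search succeeds, Lemma 4 shows that there is no false pair. Two vertices are then adjacent exactly when they are dependent given the smallest member of the chain containing both. This also gives a separating set for every nonadjacent pair, and Proposition 1(2) gives the v-structures.

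It remains to orient the graph, which we do by sink elimination (cf. Dor and Tarsi (1992), Fang *et al.* (2022)). Now that the adjacencies are known, rewrite (K5) as statements of kind (K3) about adjacent pairs. Start again with $U=V$ and maintain (4.2). Accept $t\in U$ if the following hold:

- $t$ is not a parent in a v-structure inside $U$;
- any two nonadjacent neighbours of $t$ in $U$ form a v-structure at $t$;
- every asserted effect of $t$ is reachable from $t$ along recorded arrows.

In the diagram of (4.2), a sink of $U$ is accepted. If $t$ is accepted, each child of $t$ in $U$ is adjacent to all other neighbours of $t$ in $U$, and its parents are among these neighbours and $t$. So $t$ and these children form a block. Moving $t$ to its end shrinks only $de(t)$, which becomes the set reachable along recorded arrows. The new diagram is therefore admissible. Record the neighbours of $t$ in $U$ as its parents, and delete $t$. *Q.E.D.*

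### 4.5. Assertions of causes combined with denials

THEOREM 5. *Fix either (K2) or (K4). For each $m\ge1$ there are knowledge $K_m$, using only this kind and (K3), and diagrams $G_s$, $s\in\{0,1\}^m$, on $19m+1$ vertices with the following properties.*

*(1) Each $G_s$ satisfies $K_m$ and is identified by it.*

*(2) For uniformly random $s$, any adaptive randomized algorithm making at most $Q$ tests recovers $G_s$ with probability at most $(Q+1)/2^m$. This remains true if tests of independence between two sets of variables are allowed.* □

The *core* has markers $t_0,\dots,t_{4m}$ and, for $1\le i\le m$ and $h\in\{0,1\}$, the *groups* $\{p_i^h,q_i^h,r_i^h\}$ and $\{u_i^h,v_i^h\}$. Arrange it as
$$t_0,\ \text{slot }1,\ t_1,\ \text{slot }2,\ \dots,\ \text{slot }4m,\ t_{4m}.$$
Draw an arrow from each vertex to every vertex in a later position. The slots of $G_s$ are filled as follows.

| Slot | Group | Arrows inside the slot |
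|---|---|---|
| $i$ | $p_i^h,q_i^h,r_i^h$ with $h=s_i$ | $p\to q,\ q\to r,\ p\to r$ |
| $m+i$ | $u_i^h,v_i^h$ with $h=s_i$ | none |
| $2m+i$ | $p_i^h,q_i^h,r_i^h$ with $h=1-s_i$ | $r\to p$ |
| $3m+i$ | $u_i^h,v_i^h$ with $h=1-s_i$ | $u\to v$ |

For each $i$, add five childless vertices, called *indicators*, with parent sets
$$\{p_i^0,t_i\},\quad\{p_i^1,t_i\},\quad\{q_i^0,q_i^1\},\quad\{r_i^0,r_i^1\},\quad\{u_i^0,u_i^1\}.$$
The two parents of an indicator are adjacent in every $G_s$.

Write $x\prec y$ for "$x$ is a cause of $y$", and $x\prec\{y,z\}$ for "$x$ is a cause of the indicator with parents $y,z$". Write $x\not\prec y$ for the denial of the chosen kind. The knowledge $K_m$ consists of the following statements for all $i$ and $h$, where letters without indices carry the indices $i,h$:

- $t_{i-1}\prec p$, $\ q\not\prec p$, $\ r\not\prec q$, $\ r\prec\{p,t_i\}$;
- $t_{m+i-1}\prec u$, $\ t_{m+i-1}\prec v$;
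- $t_{2m+i-1}\prec\{q_i^0,q_i^1\}$, $\ t_{2m+i-1}\prec\{r_i^0,r_i^1\}$;
- $t_{3m+i-1}\prec\{u_i^0,u_i^1\}$, $\ v\not\prec u$, $\ v\prec t_{3m+i}$.

Let $B_j(s)$ be the set of core vertices before slot $j$. For $m<j\le3m$, put $y_l^h=p_l^h$ if $j\le2m$, and $y_l^h=u_l^h$ otherwise. The table shows that
$$y_l^h\in B_j(s)\iff s_l=h,\tag{4.4}$$
and that no $y_l^h$ lies in slot $j$.

Given a conditioning set $S$, the *port* of a core vertex outside $S$ is that vertex itself. The *ports* of an indicator are its parents outside $S$.

PROOF OF THEOREM 5. (1) The core is transitively closed, and the table shows that all the statements hold, with either meaning of $\not\prec$. In particular, $r\prec\{p,t_i\}$ holds through $t_i$ when the group is in slot $i$, and through $p$ when it is in slot $2m+i$.

By Corollary 1, it remains to examine the covered arrows. None enters an indicator, since every core family contains $t_0$ and no indicator has $t_0$ as a parent. The covered arrows in the core are:

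- at slot $i$: $t_{i-1}\to p$, $p\to q$, $q\to r$ and $r\to t_i$;
- at slot $m+i$: $t_{m+i-1}\to u$ and $t_{m+i-1}\to v$;
- at slot $2m+i$: $t_{2m+i-1}\to q$, $t_{2m+i-1}\to r$ and $r\to p$;
- at slot $3m+i$: $t_{3m+i-1}\to u$, $u\to v$ and $v\to t_{3m+i}$.

For each listed arrow $x\to y$, the knowledge contains $x\prec y$, or $y\not\prec x$, or $x\prec\{y,z\}$ with $z$ earlier than $x$. Reversing the arrow removes $y$ from $de(x)$ and adds nothing to $de(x)$, so it violates that statement. Hence $G_s$ is locked.

(2) Consider a test of $a,b$ given $S$, with $a,b\notin S$. Define its *default answer* to be "dependent" if both $a$ and $b$ have a port, and "independent" otherwise. This does not depend on $s$, and the default answer "independent" is always right by (3.2).

Suppose that $a,b$ have ports $x,x'$ but are independent in $G_s$. Put $W=an(S\cup\{a,b\})$. Then $x,x'\in W\setminus S$, and $S$ separates them in $M(W)$. So they are distinct and nonadjacent, and lie in one slot $j$ with $m<j\le3m$.

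Every core vertex before this slot is a common parent of $x,x'$, and so belongs to $S$. Every core vertex after it is a common child, and so is outside $W$ and $S$. The markers in $S$ therefore determine $j$, and then (4.4) determines $s$.

Consequently, for each $S$, there is at most one $s$ for which any test given $S$ departs from its default answer. The same holds for tests between sets, since two sets are d-separated exactly when all their pairs are.

Fix the random choices of the algorithm, and feed it default answers for at most $Q$ tests. For all but at most $Q$ values of $s$, this is its actual run, and the output is right for at most one of those values. Averaging over the random choices proves (2). *Q.E.D.*

Every $G_s$ has $t_0$ as its only exogenous variable, so recognizing the exogenous variables does not help here. The next theorem applies to all methods, whether or not they use tests.

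THEOREM 6. *Fix either version of $K_m$. Suppose that a randomized polynomial-time algorithm recovers $G_s$ with probability at least $1/2$ whenever it is given $K_m$ and the rational covariance matrix of jointly Gaussian vector variables faithful to $G_s$. Then NP = RP.* □

PROOF OF THEOREM 6. Let $\varphi$ be a formula in conjunctive normal form with $m$ variables, at most three distinct variables per clause, and exactly one satisfying assignment $s$. If $s$ can be found for all such formulas in randomized polynomial time, then NP = RP (Valiant and Vazirani (1986)). So it suffices to construct from $\varphi$, in polynomial time and without knowing $s$, a covariance matrix faithful to $G_s$.

*Separating sets as solutions of formulas.* Call the pairs $\{u,v\}$, $\{p,q\}$ and $\{q,r\}$ within a group *special*. For a special pair $e$ with lower index $i$, put $j=m+i$ in the first case and $j=2m+i$ in the other two. All other core pairs are adjacent. Within the core of $G_s$, a set $Z$ separates $e$ exactly when the following holds.

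(4.5) The group of $e$ occupies slot $j$, and outside this group $Z$ coincides with $B_j(s)$.

Introduce a Boolean variable $[z]$, meaning $z\in Z$, for each core vertex $z$ outside the group of $e$. Let $\Phi_e$ impose these conditions:

- $[y_l^0]\ne[y_l^1]$ for every $l$;
- the assignment $\sigma_l=[y_l^1]$ satisfies $\varphi$, and $\sigma_i$ has the value that puts the group of $e$ in slot $j$;
- every other $[z]$ is true exactly when $z\in B_j(\sigma)$.

Since $s$ is the only solution of $\varphi$, the formula $\Phi_e$ expresses (4.5).

In the last condition, the required value is constant or depends on a single $\sigma_l$. In the latter case, write it using one of $y_l^0,y_l^1$ that lies outside the group of $z$. Then $\Phi_e$ is a conjunction of clauses of at most three literals, and no clause mentions two vertices of one group.

*The distribution.* For each special pair $e=\{x,x'\}$ and each clause
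$$[z_1]\vee\dots\vee[z_\alpha]\vee\neg[z_1']\vee\dots\vee\neg[z_\beta']$$
of $\Phi_e$, form a path of fresh scalar nodes
$$x\leftarrow z_1\leftarrow\dots\leftarrow z_\alpha\leftarrow L_0\to z_1'\leftarrow L_1\to\dots\to z_\beta'\leftarrow L_\beta\to x'.$$
Each node is *owned* by the core vertex whose name it bears, and the nodes $L$ have no owner. Given the nodes owned by $Z$, this path is open exactly when the clause is false. For each nonspecial core pair, form the path $x\leftarrow L_0\to x'$. Finally, let each indicator own one new child of every node owned by either of its parents.

Each core vertex has at most two indicator children, so the components have finitely many shapes. Fix a faithful rational Gaussian model for each shape, using Proposition 1(3), and take the components independent. Let each variable be the vector of the nodes it owns. The covariance matrix is positive definite and is computed in polynomial time. The unowned nodes serve only to define this matrix.

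*Faithfulness on the core.* A nonspecial pair is always dependent. The only components containing nodes of both members of a special pair $e$ are those made from $\Phi_e$. So $e$ is independent given a core set $Z$ exactly when $\Phi_e$ holds. Both Gaussian independence and d-separation of sets are determined by pairs. Hence the distribution of the core is faithful to the core of $G_s$.

*Faithfulness with the indicators.* Each indicator is a linear function of its parents plus independent noise. So all d-separations of $G_s$ are independencies.

Conversely, let $a,b$ be d-connected given $S$ in $G_s$. Let $S_0$ be the core part of $S$, and put $W=an(S\cup\{a,b\})$. There are ports $x$ of $a$ and $x'$ of $b$ that are connected in $M(W)$ avoiding $S$.

If $x=x'$, any node owned by $x$, together with its indicator children, makes $a$ and $b$ dependent. If $x,x'$ are d-connected given $S_0$ in the core, one of the constructed paths with ends $x,x'$ is open given $S_0$. It stays open given $S$, and it extends to nodes owned by $a$ and $b$.

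In the remaining case, $\{x,x'\}$ is special and $S_0$ satisfies (4.5). Inside their slot no path joins $x$ to $x'$, and indicators create no new connections because their parents are adjacent. So $W$ contains a core vertex after the slot. No core vertex of $S\cup\{a,b\}$ lies after the slot, so some indicator in $S\cup\{a,b\}$ has a parent $z$ that does.

If this indicator is $a$ or $b$, then $z$ is a port adjacent to both $x$ and $x'$, and the previous case applies. If it is in $S$, take a constructed path between $x$ and $x'$ that is open given $S_0\cup\{z\}$. One exists because this set violates (4.5). Every node owned by $z$ has a child owned by a member of $S$, so the path is also open given $S$. It again extends to nodes owned by $a$ and $b$. Thus $a$ and $b$ are dependent in every case. *Q.E.D.*

PROOF OF THEOREM 1. (i) Run the algorithm of Theorem 3 or 4 with $k=1$, stopping if no vertex can be accepted. The bounds on tests and time hold whatever the value of $w$. Return the output $H$ if it is locked and passes the tests of Theorem 2. Otherwise report that $G$ is not identified.

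If $G$ is identified, then $H=G$, and it is returned by Corollary 1. If $H$ is returned, then $H=G$ by Theorem 2, and $G$ is identified by Corollary 1.

(ii) Every remaining $\mathcal L$ contains (K3) and one of (K2), (K4). Apply Theorems 5 and 6, adding isolated vertices when $n$ is not of the form $19m+1$. *Q.E.D.*

### 4.6. Example

Let $G$ have the arrows $X_i\to X_j$ for $1\le i<j\le m$, and let $Y_i$ be a measurement whose only parent is $X_i$, for $2\le i\le m$. There is no v-structure, and the $X_i$ form an undirected clique in the maximally oriented pattern. Without knowledge, $2^m-m-1$ tests are necessary by the bound of Franquesa Monés *et al.* (2026).

Suppose that we know only that $X_{i-1}$ is a cause of $Y_i$ for each $i$. None of these statements concerns an adjacent pair. The covered arrows are $X_{i-1}\to X_i$, and reversing one violates the corresponding statement. So $G$ is identified by Corollary 1, and Theorem 1(i) recovers it and certifies its uniqueness in polynomial time.

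## 5. Conclusion

For the five kinds of prior knowledge considered, knowledge that identifies a causal diagram also makes it recoverable in polynomial time, except when assertions of causes are combined with denials of arrows or of causes. With that combination, a unique diagram can be easy to check and exponentially hard to find by tests.

The results assume faithfulness, correct knowledge, no hidden variables and error-free tests. Theorem 5 applies to scalar variables. Theorem 6 uses vectors of polynomially growing dimension, and we have not proved its analogue for scalar Gaussian variables.

## REFERENCES

- Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures, *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 87–98.
- Chickering, D. M., Heckerman, D. and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard, *Journal of Machine Learning Research*, **5**, 1287–1330.
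- Choo, D., Shiragur, K. and Bhattacharyya, A. (2022). Verification and search algorithms for causal DAGs, arXiv:2206.15374.
- Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery, *Proceedings of the Twenty-Seventh Conference on Uncertainty in Artificial Intelligence*.
- Dor, D. and Tarsi, M. (1992). A simple algorithm to construct a consistent extension of a partially oriented graph, Technical Report R-185, UCLA.
- Fang, Z., Zhao, R., Liu, Y. and He, Y. (2022). On the representation of pairwise causal background knowledge and its applications in causal inference, arXiv:2207.05067.
- Franquesa Monés, M., Zhang, J. and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery, arXiv:2603.21844.
- Kuroki, M., Kikuchi, T. and Miyakawa, M. (2001). The graphical condition for identifying arrows in recovering causal structure, *Journal of the Japan Statistical Society*, **31**.
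- Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields, *Networks*, **20**, 491–505.
- Meek, C. (1995). Causal inference and causal explanation with background knowledge, *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, 403–410.
- Mokhtarian, E., Akbari, S., Ghassami, A. and Kiyavash, N. (2021). A recursive Markov boundary-based approach to causal structure learning, arXiv:2010.04992.
- Schubert, M., Aslanidis, T., Claassen, T. and Magliacane, S. (2026). Integrating background knowledge for scalable causal discovery, arXiv:2607.10456.
- Shiragur, K., Zhang, J. and Uhler, C. (2024). Causal discovery with fewer conditional independence tests, arXiv:2406.01823.
- Spirtes, P., Glymour, C. and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edition, MIT Press.
- Tian, J., Paz, A. and Pearl, J. (1998). Finding minimal d-separators, Technical Report R-254, UCLA.
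- Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions, *Theoretical Computer Science*, **47**, 85–93.
- Verma, T. and Pearl, J. (1991). Equivalence and synthesis of causal models, *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 255–268.
- Wang, T.-Z. and Zhou, Z.-H. (2026). Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables, arXiv:2612.24476.
- Wermuth, N. and Lauritzen, S. L. (1983). Graphical and recursive models for contingency tables, *Biometrika*, **70**, 537–552.
- Zhang, J., Shiragur, K. and Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles, arXiv:2403.05759.
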